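# Limit Laws for Minimum S-Divergence Estimators in Singular Analytic Discrete Models

Claude

*Autonomous unpublished manuscript*

**Summary.** The known limit theorem for minimum S-divergence estimators in discrete models needs an identifiable model, an interior best fitting parameter and a nonsingular Hessian. We remove these three conditions for positive analytic models with a compact subanalytic parameter set, under summability conditions on the tails. The divergence may be any member of the family that tolerates empty cells. Each bounded subanalytic characteristic of the fitted distribution either equals a constant with probability tending to one, or has a non-degenerate limit law at a rate $n^r$ with $r$ rational. This holds under the model and, when the log-probabilities are analytic on a common domain, under misspecification. Under the model, neither the rate nor the law depends on the tuning parameter $\lambda$. For overfitted Poisson mixtures with means in a compact interval and interior true means, we deduce that the mixing distribution is estimated at the rate $\sqrt n$ in the Wasserstein distance $W_1$.

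## 1. Introduction

The S-divergences of Ghosh, Harris, Maji, Basu and Pardo (2017), indexed by $(\alpha,\lambda)$, contain the power divergences of Cressie and Read (1984) and the density power divergences of Basu et al. (1998). For discrete models, Theorem 4.1 of Ghosh et al. asserts asymptotic normality of a sequence of roots of the estimating equation. Their Corollary 4.2 adds that the limit is free of $\lambda$ under the model. The argument, given in Ghosh (2015), follows Lindsay (1994), and Roy et al. (2026) extend it to generalized alpha-beta divergences. All these results assume identifiability, an interior parameter and a positive definite Hessian. They therefore exclude overfitted mixtures, singular latent class models, active constraints and degenerate misspecified fits.

Such problems have been studied mainly through the likelihood. Chernoff (1954) and Geyer (1994) treat boundary points by a quadratic expansion. Rotnitzky et al. (2000) and Radchenko (2008) derive nonstandard rates from expansions of a prescribed form. Liu and Shao (2003) treat likelihood ratios without identifiability. The idea that algebraic or analytic structure can replace regularity conditions appears in Drton (2009) and Watanabe (2009), who study likelihood ratios and generalization errors.

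We also use analyticity, but apply it to the global minimiser itself. Under the assumptions outlined in the summary, Theorem 4.1 gives a limit law for every identifiable bounded subanalytic function of the estimator. It assumes no local expansion, and the best fit need not be unique. Theorem 5.1 shows that, under the model, all these laws are free of $\lambda$. In particular, minimum power divergence estimators remain equivalent to maximum likelihood at singular points. As far as we know, the existence statement is new in this generality even for maximum likelihood. Analyticity and compactness are stronger than the corresponding conditions of Ghosh et al., so our assumptions are not weaker in every respect.

Section 2 fixes the setting and Section 3 studies a perturbed minimisation problem. Sections 4 and 5 contain the two limit theorems, Section 6 treats Poisson mixtures, and Section 7 concludes.

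## 2. The S-Divergence Family and Analytic Models

### 2.1. The Minimum S-Divergence Estimator

Let $\mathcal X$ be $\{0,1,2,\dots\}$, or an initial segment with at least two points. Let $d_n$ be the relative frequencies of $n$ independent observations from a probability mass function $g$. For $\alpha\in[0,1]$ and real $\lambda$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$, and define

$$S(d,f)=\sum_x s(d(x),f(x)),\qquad s(d,v)=\frac{v^{1+\alpha}}A-\frac{1+\alpha}{AB}d^Av^B+\frac{d^{1+\alpha}}B .$$

For $B=0$ the continuous limit is meant. We assume $A>0$ throughout, since otherwise one empty cell makes the divergence infinite. With $K(u)=(u^A-1)/A$,

$$\partial s(d,v)/\partial v=-(1+\alpha)v^\alpha K(d/v).\tag{1}$$

The minimum S-divergence estimator (MSDE) $\hat\theta_n$ is a global minimiser of $S(d_n,f_\theta)$ over $\Theta\subset\mathbb R^p$, chosen by any rule depending on $d_n$. We write $\hat f_n=f_{\hat\theta_n}$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

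### 2.2. Analytic Models and Their Features

A bounded set is *subanalytic* if it is a projection of a bounded set that is described, near each point of the ambient space, by finitely many analytic equations and inequalities. Bounded semialgebraic sets are examples. The following conditions are always in force, and they ensure that $\hat\theta_n$ exists.

**Assumptions:**

**(AN1)** $\Theta$ is compact and subanalytic. The functions $g$ and $f_\theta$, $\theta\in\Theta$, are positive on $\mathcal X$.

**(AN2)** The functions $\theta\mapsto f_\theta(x)$ extend holomorphically to one open set $U\subset\mathbb C^p$ containing $\Theta$, and are real at real points. The envelope $\bar f(x)=\sup_U|f_\theta(x)|$ is summable, and $\sum_xf_\theta(x)=1$ on $U$.

**Definition 2.1.** A *feature* is a bounded function $\tau:\Theta\to\mathbb R$ with subanalytic graph such that $f_\theta=f_{\theta'}$ implies $\tau(\theta)=\tau(\theta')$.

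Cell probabilities are features, as are the coordinates of $\theta$ in an identifiable model. Features may be discontinuous: the number of distinct components of a finite Poisson mixture is one.

**Definition 2.2.** Random variables $T_n$ *have a limit law of rational order* if, for some constant $\tau_0$, either

(i) $P(T_n=\tau_0)\to1$, or

(ii) $n^r(T_n-\tau_0)$ converges in distribution to a non-constant real random variable, for some rational $r\ge0$.

### 2.3. The Sampling Error

Put

$$\beta=\frac1{\max(1,A-1/2)},\qquad G_n=\sqrt n\,(d_n-g),\qquad Z_n=\sqrt n\,g\,K(d_n/g).$$

Let $Z$ be the centred Gaussian sequence with $\operatorname{Cov}(Z_x,Z_{x'})=g(x)1\{x=x'\}-g(x)g(x')$. Given positive weights $M(x)$, let $\mathbb B$ be the space of real sequences with $\|z\|=\sum M(x)|z_x|<\infty$.

**Lemma 2.1.** *If $\sum(g^{1/2}M)^\beta<\infty$, then $G_n$ converges in distribution to $Z$ in $\mathbb B$, and $\|Z_n-G_n\|\to0$ in probability.*

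**Proof:** Since $\beta\le1$, we have $\sum g^{1/2}M<\infty$. The first assertion follows from finite-dimensional convergence and $E|G_n(x)|\le g(x)^{1/2}$.

Fix a cell and write $m=ng(x)$, $N=nd_n(x)$ and $A'=\max(A,1)$. Then $|Z_n(x)-G_n(x)|=g(x)^{1/2}\zeta_x$, where

$$\zeta_x\le C\sqrt m\,\big(|N/m-1|+|N/m-1|^{A'}\big).$$

For $m\ge1$, binomial moment bounds give $E\zeta_x\le C$. For $m<1$, use $P(N=j)\le m/j!$ for $j\ge1$ to get $E\zeta_x^\beta\le C+Cm^{1-\beta(A'-1/2)}\le C$. Thus

$$E\Big(\sum_{x>j}Mg^{1/2}\zeta_x\Big)^\beta\le C\sum_{x>j}(Mg^{1/2})^\beta$$

uniformly in $n$. For each fixed $x$, the delta method gives $\zeta_x\to0$ in probability. ∎

By Skorokhod's representation we may assume that $G_n\to Z$ almost surely. This preserves the law of every function of $d_n$.

## 3. The Perturbed Minimisation Problem

Both limit theorems will be reduced to the following setting.

- The functions $e_x$ are holomorphic on $U$, with $|e_x|\le M(x)$ and $\sum g^{1/2}M<\infty$.
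- Near each point of $\Theta$ we have $e_x(\theta)=\chi_x(f_\theta(x))$, where $\chi_x$ is real analytic on $(0,\infty)$ with positive derivative.
- The function $H$ is real analytic near $\Theta$, and on $\Theta$ it depends only on $f_\theta$.

For $z\in\mathbb B$ put $F_z=\sum z_xe_x$. We study the minimisers of $H-tF_z$ as $t\downarrow0$.

### 3.1. Reduction to Finitely Many Cells

Write $\Delta h(\theta,\theta')=h(\theta)-h(\theta')$. We use two classical facts (Gunning and Rossi, 1965, Chapter II). First, the ring of holomorphic germs at a point is Noetherian. Second, given germs $h_1,\dots,h_j$ and a neighbourhood $V$ of the point, there are a neighbourhood $V'$ and a constant $C$ with the following property. Every bounded holomorphic $h$ on $V$ whose germ lies in the ideal $(h_1,\dots,h_j)$ equals $\sum a_ih_i$ on $V'$, where the $a_i$ are holomorphic and $\sup_{V'}|a_i|\le C\sup_V|h|$. This is Cartan's division theorem.

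**Lemma 3.1.** *There is $k$ such that $y=(e_1-e_0,\dots,e_k-e_0)$ has the following properties.*

*(a) On $\Theta\times\Theta$ and for all $x$, $|\Delta e_x|\le CM(x)|\Delta y|$ and $|\Delta f(x)|\le C\bar f(x)|\Delta y|$.*

*(b) For each $z\in\mathbb B$ and $\theta\in\Theta$, there is a continuous vector function $a$ with $\Delta F_z=a\cdot\Delta y$ near $(\theta,\theta)$.*

**Proof:** Fix a point of $\Theta\times\Theta$, and let $\mathcal I$ be the ideal generated there by all the $\Delta f(x)$. We have $\Delta f(x)=\omega_x\Delta e_x$, where $\omega_x$ is the reciprocal of a divided difference of $\chi_x$. It is holomorphic, and positive at the point. Hence $\mathcal I=(\Delta e_0,\dots,\Delta e_j)$ for some $j$.

For $k\ge j$, dividing each term and summing gives

$$\sum_{x>k}\Delta f(x)=\sum_{i\le j}a_{k,i}\Delta e_i,\qquad |a_{k,i}|\le C\sum_{x>k}\bar f(x).$$

Since $\sum_x\Delta f(x)=0$, the germ

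$$\Big(\sum_{x\le k}\omega_x+\sum_{i\le j}a_{k,i}\Big)\Delta e_0$$

lies in the ideal generated by the components of $\Delta y$. For large $k$ the factor in parentheses is nonzero at the point, because its first sum is at least $\omega_0>0$ there. So the components of $\Delta y$ generate $\mathcal I$.

Dividing each $\Delta e_x$ and $\Delta f(x)$ by these generators proves (a) locally. Summing against $z_x$ and taking real parts proves (b) locally. Finally, cover $\Theta\times\Theta$ by finitely many such neighbourhoods and take the largest $k$. ∎

It follows that $|\Delta y|$ and $\|\Delta f\|_1$ are comparable on $\Theta\times\Theta$. We may therefore regard $H$, $F_z$ and all features as functions on the compact set $Y=y(\Theta)\subset\mathbb R^k$. There $H$ is continuous, and

$$|F_z(y)-F_z(y')|\le C\|z\|\,|y-y'|.\tag{2}$$

For $v\in\mathbb R^k$ let $\iota v=(-\sum v_j,v_1,\dots,v_k,0,\dots)$, so that $F_{\iota v}(y)=v\cdot y$. We call the sets $z^\circ+\iota\mathbb R^k$ *slices*. Given the slice containing $Z$, the vector $(Z_1,\dots,Z_k)$ is normal with covariances

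$$g(i)1\{i=j\}-g(i)g(j)\Big/\sum_{x\le k}g(x).$$

This matrix is nonsingular. Thus a measurable set that is Lebesgue null on every slice has probability zero. Moreover, the support of $Z$ is a linear subspace containing $\iota\mathbb R^k$.

### 3.2. Generic Power Behaviour

We call globally subanalytic sets and functions *definable*. They include bounded subanalytic sets and the restrictions to $\Theta$ of functions analytic near $\Theta$. We use the following standard properties (van den Dries and Miller, 1996; van den Dries, 1998).

- Definability is preserved by first-order definitions, and definable families of nonempty sets have definable selections.
- A definable map is $C^1$ on each cell of some finite partition into $C^1$ cells. A bounded definable function of $t>0$ converges as $t\downarrow0$.
- Finite fibres of a definable family have bounded size, and dimension is additive over fibres. A definable set has dimension at least $d$ exactly when some projection on $d$ coordinates is not null.
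- If $\varphi(t,v)$ is definable, there is a finite set of rationals with this property: for each $v$, either $\varphi(t,v)=0$ for all small $t>0$, or $t^{-\rho}\varphi(t,v)$ has a finite nonzero limit for some $\rho$ in the set.

The last property has the following locally uniform version, a form of Puiseux's theorem with parameters (compare Pawłucki, 1984).

**Lemma 3.2.** *Let $\varphi:(0,1)\times\mathbb R^d\to\mathbb R$ be definable. For $v_0$ outside a definable null set, the last alternative holds jointly as $(t,v)\to(0,v_0)$.*

**Proof:** Partition $\mathbb R^d$ according to the alternative and the exponent. After a null set is removed, the pieces are open and the limit $\ell(v)$ is continuous on them. Let $\eta_j(v)$ be the supremum of those $\eta<1$ for which $|t^{-\rho}\varphi(t,v)-\ell(v)|\le1/j$ for all $t<\eta$. On the vanishing piece, require $\varphi(t,v)=0$ instead. Each $\eta_j$ is positive and definable, hence continuous almost everywhere. At common continuity points the convergence is joint. The set where it fails is thus null, and it is definable. ∎

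Applying the lemma to an indicator gives a useful consequence. If a definable set of pairs $(t,v)$ has a null section for every $t$, then it avoids a neighbourhood of $(0,v_0)$ for all $v_0$ outside a definable null set.

### 3.3. The Behaviour of Approximate Minimisers

Following Ekeland (1974), let $\mathcal E(t,\epsilon,z)$ be the set of $y\in Y$ such that

$$H(y)-tF_z(y)\le H(y')-tF_z(y')+t\epsilon|y-y'|\quad\text{for all }y'\in Y.\tag{3}$$

It contains every exact minimiser of $H-tF_z$.

**Proposition 3.3.** *Let $\tau$ be a feature. There is a finite set $\mathcal Q$ of rationals such that, for almost every $z$ under the law of $Z$, one of the following holds as $t,\epsilon\downarrow0$, uniformly over $y\in\mathcal E(t,\epsilon,z)$:*

*(i) $\tau(y)=0$ eventually, in which case we put $\rho(z)=\infty$ and $\ell(z)=0$;*

*(ii) $t^{-\rho(z)}\tau(y)\to\ell(z)\in\mathbb R\setminus\{0\}$, where $\rho(z)\in\mathcal Q$.*

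**Proof:** *Step 1: exact minimisers on a slice.* Fix $z^\circ$ and put

$$\Psi_t(v)=\max_{y\in Y}\{v\cdot y-L_t(y)\},\qquad L_t=H/t-F_{z^\circ}.$$

Choose a definable maximiser $\bar y(t,v)$. The convex function $\Psi_t$ is differentiable exactly where the maximiser is unique, and its gradient is then $\bar y(t,v)$. For each $t$ this holds almost everywhere. By Lemma 3.2, almost every $v_0$ has two properties:

- for some $\eta>0$, the maximiser is unique whenever $t<\eta$ and $|v-v_0|<\eta$;
- $\tau(\bar y(t,v))$ satisfies the alternative jointly as $(t,v)\to(0,v_0)$.

*Step 2: approximate minimisers are exact minimisers nearby.* Take such a $v_0$, let $t<\eta$ and $2\epsilon<\eta$, and let $y\in\mathcal E(t,\epsilon,z^\circ+\iota v_0)$. Choose $v$ minimising $\Psi_t(v)-v\cdot y$ over $|v-v_0|\le2\epsilon$, and put $y'=\bar y(t,v)$.

Suppose $y'\ne y$. The gradient at $v$ is $y'-y\neq0$, so $v-v_0=2\epsilon(y-y')/|y-y'|$. Optimality of $y'$ at $v$ then gives

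$$L_t(y)-v_0\cdot y\ \ge\ L_t(y')-v_0\cdot y'+2\epsilon|y-y'|,$$

contradicting (3). Hence $y=\bar y(t,v)$ with $|v-v_0|\le2\epsilon$. By Step 1, the alternative holds almost everywhere on the slice.

*Step 3: one finite set of exponents serves all slices.* Choose a definable right inverse $\sigma:Y\to\Theta$ of the map $y$, and partition $Y$ into $C^1$ cells on which $\sigma$ is $C^1$. For fixed $v$, the curve $\bar y(t,v)$ stays in one cell for small $t$. A one-point cell gives exponent $0$ or $\infty$.

Consider a cell $\Gamma$ of dimension $d\ge1$. Let $P_y$ be the orthogonal projector on its tangent space at $y$, and let $\nabla$ denote the gradient along $\Gamma$. Define

$$\xi(t,y)=\big(\sigma(y),\,P_y,\,\nabla H(y)/t\big).$$

Let $I$ be a set of $d$ coordinates of $\xi$. For each $t$, the fibre $\{y\in\Gamma:\xi_I(t,y)=u\}$ is finite for almost every $u\in\mathbb R^d$. The finite fibres are covered by finitely many definable maps $y_j(t,u)$. Apply Lemma 3.2 to each $\tau(y_j(t,u))$ and to the indicator of an infinite fibre. We obtain a definable null set $N_I$ and a finite set $\mathcal Q_I$ with the following property: if $y_t\in\Gamma$, $\xi_I(t,y_t)\to u_0\notin N_I$ and $t^{-\rho}\tau(y_t)$ has a finite nonzero limit, then $\rho\in\mathcal Q_I$. The set

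$$\mathcal N=\{\xi:\xi_I\in N_I\text{ for all }I\}$$

has dimension less than $d$. Neither $\mathcal N$ nor the sets $\mathcal Q_I$ depend on $z^\circ$.

Now suppose that $y_t=\bar y(t,v)$ stays in $\Gamma$. Stationarity along $\Gamma$ gives

$$\nabla H(y_t)/t=P_{y_t}v+\nabla F_{z^\circ}(y_t).$$

By (2), $\xi(t,y_t)$ is bounded, so it converges to some $(\theta,P,w)$. By Lemma 3.1(b), $\nabla F_{z^\circ}(y)=P_y\,a(\sigma(y),\sigma(y))$ when $\sigma(y)$ is near $\theta$. Thus $\nabla F_{z^\circ}(y)$ has a limit $b(\theta,P)$ as $(\sigma(y),P_y)\to(\theta,P)$, and $b$ is definable. Consequently

$$Pv=w-b(\theta,P).$$

For given $(\theta,P,w)$, this confines $v$ to an affine space of dimension $k-d$. The vectors $v$ whose limit lies in $\mathcal N$ therefore form a set of dimension at most $(d-1)+(k-d)<k$. So we may take $\mathcal Q$ to be the union of $\{0\}$ and the sets $\mathcal Q_I$ of all the cells.

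Finally, the supremum and infimum of $t^{-\rho}\tau(y)$ over $t<1/j$ and $y\in\mathcal E(t,1/j,z)$ are universally measurable in $z$, since projections of Borel sets are. The exceptional set is therefore measurable. It is null on every slice, so it has probability zero. ∎

**Proposition 3.4.** *Suppose that random points $\hat y_n\in Y$ satisfy*

$$P\{\hat y_n\in\mathcal E(n^{-1/2},\epsilon,Z)\}\to1\quad\text{for every }\epsilon>0.\tag{4}$$

*Then $\tau(\hat y_n)$ has a limit law of rational order for every feature $\tau$. The convergence holds in probability, and the centring, rate and limit variable are the same for all sequences satisfying (4).*

**Proof:** Since $\tau$ is bounded, $\rho(Z)\ge0$. If $\rho$ is finite and $\rho(Z)\ge\rho$ almost surely, Proposition 3.3 gives

$$n^{\rho/2}\tau(\hat y_n)\to\ell(Z)1\{\rho(Z)=\rho\}\quad\text{in probability}.\tag{5}$$

Let $\rho_*$ be the least value that $\rho(Z)$ takes with positive probability. It exists because $\mathcal Q$ is finite. If $\rho_*=\infty$, then $P\{\tau(\hat y_n)=0\}\to1$.

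Suppose $0<\rho_*<\infty$. Choose $z$ in the support of $Z$ satisfying (ii) with exponent $\rho_*$. We have

$$\mathcal E(t,\epsilon,2z)=\mathcal E(2t,\epsilon/2,z),\qquad \mathcal E(t,\epsilon,z')\subset\mathcal E(t,\epsilon+C\|z-z'\|,z).$$

So the limit in (5), with $\rho=\rho_*$, is close to $\ell(z)$ when $Z$ is near $z$, and close to $2^{\rho_*}\ell(z)$ when $Z$ is near $2z$. Both points lie in the support. Hence the limit is not constant, and $r=\rho_*/2$ works.

If $\rho_*=0$, then $\tau(\hat y_n)$ converges. Either the limit is not constant and $r=0$ works, or it is a constant $\tau_0$. In the latter case $\tau-\tau_0$ falls under one of the earlier cases. ∎

## 4. Asymptotic Properties of the Estimators: General True Distribution

Here $g$ need not belong to the model.

**Assumption:**

**(AN3)** Each $\log f_\theta(x)$ extends holomorphically to $U$. The functions

$$e_x(\theta)=g(x)^{A-1}f_\theta(x)^B/B\quad(B\ne0),\qquad e_x(\theta)=g(x)^{A-1}\log f_\theta(x)\quad(B=0)$$

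are bounded on $U$ by positive numbers $M(x)$ with $\sum(g^{1/2}M)^\beta<\infty$.

**Theorem 4.1.** *Assume (AN1)–(AN3).*

*(a) For every feature $\tau$, the sequence $\tau(\hat\theta_n)$ has a limit law of rational order. Finitely many features converge jointly, each at its own rate.*

*(b) Suppose that all minimisers of $S(g,f_\theta)$ give the same distribution $f^*$, and consider the inequality*

$$S(g,f_\theta)-S(g,f^*)\ge c\,\|f_\theta-f^*\|_1^q\quad\text{for some }c>0\text{ and all }\theta\in\Theta.\tag{6}$$

*If it holds for $q=1$, then $P(\hat f_n=f^*)\to1$. Otherwise there is a least $q$ for which it holds. This $q$ is rational and exceeds one, and $n^{1/(2q-2)}(\hat f_n-f^*)$ converges in distribution in $\ell^1$ to a non-constant limit.*

**Proof:** (a) Put

$$H(\theta)=\frac1{A(1+\alpha)}\sum f_\theta^{1+\alpha}-\frac1A\sum g(x)e_x(\theta).$$

Both series converge uniformly on $U$, so Section 3 applies. Up to terms free of $\theta$,

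$$\frac{S(g,f_\theta)}{1+\alpha}=H(\theta),\qquad \frac{S(d_n,f_\theta)}{1+\alpha}=H(\theta)-n^{-1/2}F_{Z_n}(\theta).$$

By (2), $\hat y_n=y(\hat\theta_n)$ belongs to $\mathcal E(n^{-1/2},C\|Z_n-Z\|,Z)$. Lemma 2.1 gives (4), and Proposition 3.4 proves (a).

(b) Let $y^*$ correspond to $f^*$. Every minimiser $y$ of $H-tF_z$ satisfies

$$H(y)-H(y^*)\le Ct\|z\|\,|y-y^*|.\tag{7}$$

This settles the case $q=1$.

Otherwise $y^*$ is not isolated in $Y$. The function $\min\{H(y)-H(y^*):|y-y^*|\ge u\}$ is positive and definable, and tends to zero with $u$. It is thus asymptotic to a multiple of $u^q$ for a rational $q$. This is the least exponent in (6), so $q>1$.

By (6) and (7), $|y-y^*|\le C(t\|z\|)^{1/(q-1)}$. Hence (5) applies with $\rho=1/(q-1)$ to each feature $f_\theta(x)-f^*(x)$. Lemma 3.1(a) turns coordinatewise convergence into convergence in $\ell^1$.

To see that the limit is not zero, choose $y_u$ definably attaining the above minimum. Let $v$ be the limit of $(y_u-y^*)/|y_u-y^*|$. For $z$ near $\iota v$ and small $u$, we have $F_z(y_u)-F_z(y^*)\ge u/2$. Take $u$ to be a small multiple of $t^{1/(q-1)}$. Then the minimum of $H-tF_z$ lies at least $tu/4$ below its value at $y^*$. Since $H\ge H(y^*)$, (2) shows that every minimiser is at distance at least $cu$ from $y^*$.

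As $\iota v$ is in the support of $Z$, some cell feature has $\rho_*=1/(q-1)$. Its limit is non-constant by the proof of Proposition 3.4. ∎

**Remark 4.1.** Suppose that the best fitting parameter $\theta^g$ is unique and interior, and that the Hessian $J$ of $H$ at $\theta^g$ is positive definite. The equation $\nabla_\theta H(\hat\theta_n)=n^{-1/2}\nabla_\theta F_{Z_n}(\hat\theta_n)$ then shows that $\sqrt n(\hat\theta_n-\theta^g)$ converges to $J^{-1}\nabla_\theta F_Z(\theta^g)$. This is the normal sandwich law of the regular theory.

**Remark 4.2.** On a finite sample space, (AN3) is automatic after shrinking $U$. For the Poisson model with mean in a compact subinterval of $(0,\infty)$, and with $A\ge1/2$ and $B>0$, we can take $g^{1/2}M\le C^{x+1}/(x!)^B$. The theorem then holds for every positive $g$, whatever its tail.

**Example 4.1 (Every Positive Rational Rate Occurs):** Let $g$ be uniform on three cells and let $\alpha=1$, so that $S$ is the squared Euclidean distance. Take orthonormal vectors $v_1,v_2$ with coordinate sums zero, and integers $a>b\ge1$. For $\theta\in[0,1]$ put

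$$f_\theta=g+\tfrac1{10}\sqrt{1+\theta^a}\,\{\cos(\theta^b)v_1+\sin(\theta^b)v_2\}.$$

Then $S(g,f_\theta)=(1+\theta^a)/100$, while $\|f_\theta-f_0\|_1$ has order $\theta^b$. Thus $q=a/b$ and $r=b/(2a-2b)$, which can be any positive rational.

## 5. Asymptotic Properties of the Estimators: Invariance in λ under the Model

In mixtures on an infinite sample space, the complex zeros of $f_\theta(x)$ can approach $\Theta$ as $x$ grows, and (AN3) then fails. Under the model it suffices that the probabilities themselves are analytic.

**Assumption:**

**(AN4)** The distribution $g$ belongs to the model, and $R=\bar f/g$ satisfies $\sum gR^2<\infty$ and $\sum(g^{1/2+\alpha}R)^\beta<\infty$.

For fixed $\alpha$, call $\lambda$ *admissible* if $A>0$ and (AN4) holds. If any value is admissible, so is $\lambda=0$. Let $\mathcal T$ be the cone of pointwise limits of sequences $(f_{\theta_j}-g)/t_j$ with $\theta_j\in\Theta$ and $t_j\downarrow0$.

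**Theorem 5.1.** *Assume (AN1) and (AN2), fix $\alpha$, and let $\lambda$ be admissible.*

*(a) For every feature $\tau$, the sequence $\tau(\hat\theta_n)$ has a limit law of rational order, jointly over finitely many features. The case in Definition 2.2, the centring, the rate and the law are the same for all admissible $\lambda$. In case (ii), the MSDE $\hat\theta_n'$ for any other admissible value satisfies*

$$n^r\{\tau(\hat\theta_n)-\tau(\hat\theta_n')\}\to0\quad\text{in probability}.$$

*(b) $\sqrt n(\hat f_n-g)$ converges in distribution in $\ell^1$ to the almost surely unique minimiser over $h\in\mathcal T$ of*

$$\sum_x g(x)^{\alpha-1}\{\tfrac12h(x)^2-Z_xh(x)\}.\tag{8}$$

**Proof:** We apply Section 3 with

$$e_x=g(x)^{\alpha-1}\{f_\theta(x)-g(x)\},\qquad M=2g^\alpha R,\qquad H=\tfrac12\sum g^{\alpha-1}(f_\theta-g)^2 .$$

None of these involves $\lambda$. The series for $H$ converges uniformly on $U$, and $g$ corresponds to $y=0$. Lemma 3.1 gives

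$$|\Delta f(x)|\le Cg(x)R(x)|\Delta y|,\qquad c|y|^2\le H(y)\le C|y|^2.\tag{9}$$

Part (a) follows from Proposition 3.4 once (4) is verified. Write $t=n^{-1/2}$ and $\delta=d_n/g$.

*Step 1: $|\hat y_n|=O_P(t)$.* For $w>0$ between $1$ and $\delta$,

$$w^\alpha|K(\delta/w)|\le C\{|\delta-1|+|K(\delta)|\}.$$

Indeed, the left side is at most $2|K(\delta)|$ if $\delta\le2$, and at most $\delta^{\max(\alpha,A)}/A$ if $\delta>2$. When (1) is integrated from $g$ to $f$, a negative contribution can arise only between $g$ and $d_n$. Therefore, in every cell,

$$s(d_n,f)-s(d_n,g)\ge-Cg^\alpha\{|\delta-1|+|K(\delta)|\}\,|f-g|.$$

By (9), the cells $x>k$ together contribute at least $-Ct|y|(\|G_n\|+\|Z_n\|)$.

In the cells $x\le k$, we have $s(d_n,g)=O_P(t^2)$. With probability tending to one, we also have $s(d_n,f_\theta)\ge c(f_\theta-d_n)^2$ in these cells for all $\theta$. So, uniformly in $\theta$,

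$$S(d_n,f_\theta)-S(d_n,g)\ge c|y|^2-O_P(t)|y|-O_P(t^2).$$

This proves the claim.

*Step 2: local comparison.* Let $D_n=S(d_n,f_\theta)/(1+\alpha)-(H-tF_{G_n})$. We show that, for fixed $L$, its Lipschitz constant on $\{y\in Y:|y|\le Lt\}$ is $o_P(t)$.

By (1), the derivative of its $x$-th summand with respect to the cell probability, at the value $gw$, is

$$D_{n,x}(w)=g^\alpha\big[\delta-w-w^{\alpha-A}\{K(\delta)-K(w)\}\big].$$

By (9) and the mean value theorem, it suffices to prove that

$$t^{-1}\sum_x gR\sup_{w>0,\ |w-1|\le CLtR}|D_{n,x}(w)|\to0\quad\text{in probability}.\tag{10}$$

For fixed $x$, $D_{n,x}$ vanishes to second order at $\delta=w=1$. So each term of (10) tends to zero in probability, and it remains to control the tail of the sum.

If $CLtR(x)\le1/2$, the term is at most

$$C_L\{g^{1+\alpha}R^2+M|G_n|+M|Z_n|\}(x).$$

The other cells are all empty with probability tending to one, because $\sum gR^2<\infty$ implies $n\sum_{R>c\sqrt n}g\to0$. In such an empty cell, $|D_{n,x}(w)|\le Cg^\alpha(1+w)\le C_Lg^\alpha tR$, so the same bound holds. By (AN4) and Lemma 2.1, the tail sums of this bound are small in probability, uniformly for large $n$. This proves (10).

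*Step 3: proof of (4).* Fix $\epsilon>0$. By Step 2, (2) and $G_n\to Z$, the following holds on $\{|\hat y_n|\le Lt\}$, apart from an event of vanishing probability: inequality (3) is satisfied with $y=\hat y_n$ and $z=Z$ for all $|y'|\le Lt$.

If $|y'|>Lt$ and $cL>C\|Z\|$, then (2) and (9) give

$$H(y')-tF_Z(y')\ge t^2L(cL-C\|Z\|).$$

On the other hand, $H(\hat y_n)-tF_Z(\hat y_n)=O_P(t^2)$ by Step 1. Letting $n\to\infty$ and then $L\to\infty$ proves (4), and hence (a).

*Step 4: proof of (b).* Let $f_t$ be an exact minimiser of $H-tF_Z$, and put $h_t=(f_t-g)/t$. By (2) and (9), $|h_t|\le C\|Z\|gR$. Thus every feature $f_\theta(x)-g(x)$ has $\rho(Z)\ge1$. Proposition 3.3 shows that $h_t$ converges pointwise to some $h\in\mathcal T$. By (5), (9) and Step 1, $\sqrt n(\hat f_n-g)\to h$ in $\ell^1$ in probability.

Let $h'=\lim(f_{\theta_j}-g)/t_j$ be any element of $\mathcal T$. Compare $f_{t_j}$ with $f_{\theta_j}$, divide by $t_j^2$, and use dominated convergence through (9). The value of (8) at $h$ is then at most its value at $h'$.

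A Gaussian process with continuous paths on a $\sigma$-compact metric space has almost surely at most one minimiser, provided its increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). Elements of $\mathcal T$ sum to zero and satisfy $|h|\le CgR\|h\|_1$. The bound gives continuity and $\sigma$-compactness in $\ell^1$. An increment of (8) has variance zero only if $g^{\alpha-1}(h-h')$ is constant, and the zero sums then force $h=h'$. ∎

**Remark 5.1.** The choice $\alpha=\lambda=0$ gives maximum likelihood. So for $\alpha=0$ every admissible MSDE is equivalent to the maximum likelihood estimator for every feature, at that feature's own rate. This includes the minimum Hellinger distance estimator. Agreement of the fitted probabilities up to $o_P(n^{-1/2})$ would not be enough for this conclusion, since a feature can distinguish branches of the model that are tangent at $g$.

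## 6. Overfitted Poisson Mixtures

Let $p_\mu$ be the Poisson mass function with mean $\mu$, and fix $0<a<b$. Consider all mixtures $\int p_\mu\,d\Pi(\mu)$ in which $\Pi$ has at most $m$ atoms, all in $[a,b]$. Let $W_1$ be the $L^1$ distance between distribution functions.

When $m$ exceeds the true number of atoms, the standard pointwise bounds for the mixing distribution have order $n^{-1/4}$, up to logarithms (Chen, 1995; Ho and Nguyen, 2016). Heinrich and Kahn (2018) attain $n^{-1/2}$ pointwise by selecting the number of components. For the MSDE no selection is needed.

**Theorem 6.1.** *Suppose that the true mixing distribution $\Pi_0$ has atoms $\nu_1,\dots,\nu_{m_0}\in(a,b)$, with $m_0\le m$. Let $\hat\Pi_n$ be the MSDE for any $(\alpha,\lambda)$ with $A>0$. Then $\sqrt n\,W_1(\hat\Pi_n,\Pi_0)$ converges in distribution to a finite, positive, non-constant random variable whose law does not depend on $\lambda$.*

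**Proof:** Parametrise the model by $m-1$ weights and $m$ means. On a bounded $U$ we have $\bar f(x)\le C^{x+1}/x!$, while $e^{-b}a^x/x!\le g(x)\le b^x/x!$. So (AN1), (AN2) and (AN4) hold. The function $W_1(\Pi,\Pi_0)$ is semialgebraic in the parameters, and a Poisson mixture determines $\Pi$. It is therefore a feature. By the proofs of Theorem 5.1 and Proposition 3.4, it suffices to show that its exponent $\rho(Z)$ equals one almost surely.

Fix a value of $Z$. Let $\Pi_t$ be a definable curve of exact minimisers of $H-tF_Z$, with $h_t\to h$ as in Step 4 above. Primes on $p_\mu$ denote derivatives in $\mu$. The cone $\mathcal T$ contains the line spanned by $p'_{\nu_1}$, so $h\ne0$ almost surely. Since $\|f_t-g\|_1\le CW_1(\Pi_t,\Pi_0)$, we get $\rho(Z)\le1$. It remains to prove that $W_1(\Pi_t,\Pi_0)=O(t)$.

For small $t$, the number of distinct atoms $\mu_j(t)$ with weights $\pi_j(t)>0$ is constant, and each atom converges. Let $\mathcal C_i$ be the cluster of atoms tending to $\nu_i$. Since $h_t$ is pointwise bounded, every polynomial $P$ satisfies

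$$\int e^{-\mu}P(\mu)\,d(\Pi_t-\Pi_0)=O(t).$$

Take $P=\prod_i(\mu-\nu_i)^2$. This shows that atoms outside the clusters have weight $O(t)$, and that $\sum_{\mathcal C_i}\pi_j(\mu_j-\nu_i)^2=O(t)$. Next choose $P$ to prescribe the values and derivatives of $e^{-\mu}P$ at the $\nu_i$. Taylor's formula then gives

$$\sum_{\mathcal C_i}\pi_j-\Pi_0\{\nu_i\}=O(t),\qquad \sum_{\mathcal C_i}\pi_j(\mu_j-\nu_i)=O(t).$$

If every cluster is a single atom, these bounds imply $W_1(\Pi_t,\Pi_0)=O(t)$.

Suppose instead that the set $I=\{i:|\mathcal C_i|\ge2\}$ is nonempty. We show that this has probability zero. Let $\bar\mu_1,\dots,\bar\mu_l$ be the distinct limits of the atoms outside the clusters, and suppose that $l^\circ$ of them lie in $(a,b)$. A second-order expansion, with the bounds above, yields

$$h=\sum_{i\le m_0}(a_ip_{\nu_i}+b_ip'_{\nu_i})+\sum_{i\in I}c_ip''_{\nu_i}+\sum_{j\le l}w_jp_{\bar\mu_j},\qquad \sum a_i+\sum w_j=0.\tag{11}$$

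For a given pattern of clusters and endpoints, this representation has $D=2m_0+|I|+l+l^\circ-1$ free parameters.

Put

$$\Phi_t(\mu)=\sum_xg(x)^{\alpha-1}\{Z_x-h_t(x)\}p_\mu(x).$$

Varying the weights shows that $\Phi_t$ takes a common value at all atoms of $\Pi_t$. Varying the means shows that its derivative vanishes at the interior atoms. Moreover, $\Phi_t$ converges uniformly on a complex neighbourhood of $[a,b]$ to the function $\Phi$ obtained by replacing $h_t$ with $h$. By Hurwitz's theorem, $\Phi$ minus a constant therefore has zeros of order at least

- four at $\nu_i$ for $i\in I$,
- two at the other $\nu_i$ and at the interior $\bar\mu_j$,
- one at those $\bar\mu_j$ that are endpoints.

Eliminating the constant leaves $D+|I|$ equations $\mathcal L\Phi=0$. The functionals $\mathcal L$ are linearly independent combinations of values and derivatives at distinct points, and they annihilate constants.

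For fixed values of the parameters in (11), the left sides form a Gaussian vector, and this vector is nonsingular. Indeed, if a combination $\mathcal L$ has variance zero, then $g(x)^{\alpha-1}\mathcal Lp_\mu(x)$ is constant in $x$. Since $\sum_x\mathcal Lp_\mu(x)=\mathcal L1=0$, the constant is zero. Thus $\mathcal L$ annihilates $e^{-\mu}P(\mu)$ for every polynomial $P$, and $\mathcal L=0$.

We have obtained a zero of a $C^1$ random field on an open subset of $\mathbb R^D$, with values in $\mathbb R^{D+|I|}$ and locally bounded densities. Since $|I|\ge1$, such a field almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). There are only finitely many patterns, so $I$ is almost surely empty. ∎

## 7. Concluding Remarks

In the analytic models considered here, the MSDE has a limit law without identifiability, interiority or a nonsingular Hessian. Under the model, the independence of $\lambda$ found by Ghosh et al. (2017) persists at every singularity, although normality and the rate $\sqrt n$ may be lost.

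The results are pointwise in $g$. In particular, Theorem 6.1 is compatible with the slower local minimax rates of Heinrich and Kahn (2018). For a general feature we prove that the rate exists but give no formula for it. Mixtures on an infinite sample space that violate (AN3) are covered only when they contain the true distribution.
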